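\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\Pr{{\mathbb P}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title[Strategic abandonment under partial information]{Strategic abandonment in tandem and tree networks when customers know how many are ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers cross a line, or more generally a tree, of exponential single-server FCFS queues with linear waiting costs. Each of them sees only her own node and the total number of customers ahead of her, and may leave at any moment. We show that, for all rates, costs and rewards, this game has an explicit equilibrium with one pure threshold per node, in which customers leave only between nodes. Barring ties, it is the only equilibrium outcome in pure Markov strategies. The proof rests on an exact filter, which shows that what a waiting customer sees is itself a Markov chain. For a line with a final reward we give a condition, sharp for two nodes, under which nobody who joins ever leaves, whatever the reward.
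\end{abstract}

\maketitle

\section{Introduction}\label{sc:intro}
In the observable queue of Naor \cite{naor} a customer who finds it worthwhile to join never has a reason to leave, since her prospects can only improve. With partial information this is no longer clear. A waiting customer learns about the hidden state and may regret having joined. If she leaves, she changes what the others can infer. Even for a single queue this leads to delicate equilibrium problems, see \cite{mandelbaum:shimkin} and the monograph \cite{hassin:haviv}.

D'Auria and Kanta \cite{dauria:kanta} found a tractable form of partial information for two queues in series. Arriving customers are told the total number in the network, and a pure threshold on this number is an equilibrium. Kim and Kim \cite{kim:kim} treated any number of nodes, and Cesaro \cite{cesaro} also considered trees. These are join-or-balk models, in which a customer who enters is committed to the end. However, the number announced on arrival is just the number of customers ahead, and a provider who announces it once can keep it up to date. An applicant in a procedure with several stages, for example, may be shown her current stage and the number of earlier files still open. We ask what happens when customers can follow this number and withdraw at any time.

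The closest work on leaving a network is by Burnetas \cite{burnetas}, where the queues in series are unobservable, and by Snitkovsky, Roet-Green and Ji \cite{snitkovsky}. The latter study balking and reneging in two queues, when customers see both queue lengths or see each queue on reaching it. Their fully observable equilibrium depends on the two lengths separately.

We solve the game for any finite tree of exponential single-server FCFS nodes with linear costs. There is an equilibrium with one pure threshold per node. The thresholds come from a backward recursion that involves neither a fixed point nor the arrival rate. Customers may abandon, but only at the moment they reach a new node, a property that fails under full information. The main step is to compute the beliefs of a waiting customer. As long as the others leave only between nodes, on the basis of the count they see there, her posterior has product form at all times. It does not depend on how long she has waited or on when the count has dropped.

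We also find when the commitment assumed in \cite{dauria:kanta} is harmless. With two nodes, service rates $\mu_l$ and waiting costs $C_l$, their equilibrium survives the option to leave, for every value of the reward, if and only if $C_1\ge C_2\min\{1,\mu_1/\mu_2\}$. Imposed on all pairs of nodes, this condition is sufficient for a line of any length.

Several of our tools are classical. The stationary law is a product form of the jump-over type, see van Dijk \cite{vandijk}. The filter is an intertwining in the sense of Rogers and Pitman \cite{rogers:pitman}, and without abandonment it is closely related to the results on sojourn times in \cite{walrand:varaiya,boxma:kelly:konheim}. Monotonicity comes from Efron \cite{efron}. Che and Tercieux \cite{che:tercieux} use a related phenomenon in a single FCFS queue, where the beliefs of an uninformed customer improve as she waits.

Section \ref{sc:model} describes the game. The stationary distribution is computed in Section \ref{sc:stationary}, the beliefs in Section \ref{sc:beliefs} and the equilibrium in Section \ref{sc:equilibrium}. Section \ref{sc:line} deals with lines in which nobody abandons, and Section \ref{sc:social} with socially optimal thresholds.

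\section{The model}\label{sc:model}
The nodes form a finite tree with root $1$. We write $\ch(l)$ for the set of children of $l$, $l^-$ for its parent, and $D(l)$ for the set made of $l$ and all its descendants. Node $l$ is a single-server FCFS queue with independent exponential service times of rate $\mu_l$. Customers arrive at the root in a Poisson stream of rate $\lambda$. After service at $l$ a customer is directed to $i\in\ch(l)$ with probability $r_i>0$, and with the remaining probability her visit ends. She pays $C_l>0$ per unit of time at node $l$ and receives $R_l\in\mathbb R$ when she completes service there.

A \emph{line with final reward $R$} has nodes $1,\dots,n$ in series, $r_i=1$, $R_n=R$ and $R_l=0$ for $l<n$. The network of \cite{dauria:kanta} is the case $n=2$.

Let $\N=\{0,1,\dots\}$. For a vector $x$ of queue lengths, let $|x|$ be the sum of its entries and $y_l(x)=\sum_{i\in D(l)}x_i$. A customer who has just been directed to $l$ is \emph{at the gate} of $l$. For a customer at the gate of $l$ or inside node $l$, the customers \emph{ahead} are those who precede her at $l$ and those at the descendants of $l$. Their number is her \emph{position}. At the gate of $l$ it equals $y_l$, so on arrival it is the total number in the network.

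From her arrival on, a customer observes her \emph{view} $(l,j)$, that is her node and her position, and nothing else. In particular, when her position drops she is not told where or why somebody left. She may leave at any time, and then has no further costs or rewards. A strategy is a possibly randomized stopping time of the view process. It is an \emph{equilibrium} if the network, started empty, is ergodic when everybody uses it, and if it maximizes over all strategies the expected profit of a tagged customer who arrives in steady state.

A \emph{gate strategy} is a family $p=(p_l(j))$ of probabilities. A customer at the gate of $l$ in position $j$ joins with probability $p_l(j)$, and never leaves from inside a node. The \emph{threshold strategy} $K=(K_l)$ has $p_l(j)=\ind{j<K_l}$. Our main result is that a suitable threshold strategy is an equilibrium.

\begin{remark}\label{rm:markov}
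A \emph{pure Markov strategy} leaves as soon as the view enters a fixed set $S$. Let $L_l=\inf\{j:(l,j)\in S\}$. If everybody uses this strategy and the network starts empty, then $y_l$ never exceeds $L_l$ and every customer inside node $l$ has position below $L_l$. Hence the outcome is that of the threshold strategy $L$.
\end{remark}

\section{Stationary distribution under a gate strategy}\label{sc:stationary}
Fix a gate strategy $p$. With the convention $r_1=\lambda$, let
$$a_i(s)=r_i\,p_i(s),\qquad A_i(y)=\prod_{s=0}^{y-1}a_i(s).$$
For a node $l$ and $z\in\N^{D(l)}$ define
\begin{equation}\label{eq:weights}
w_l(z)=\prod_{i\in D(l)}\mu_i^{-z_i}\prod_{i\in D(l)\setminus\{l\}}A_i(y_i(z)),
\qquad H_l(j)=\sum_{|z|=j}w_l(z).
\end{equation}
Since $H_l(j)\ge\mu_l^{-j}>0$, the probability $\nu_{l,j}=w_l/H_l(j)$ on $\{|z|=j\}$ is well defined. Under $\Pr_{l,j}$ and $\E_{l,j}$ the vector $Z$ has law $\nu_{l,j}$, and $Y_i=y_i(Z)$. These objects depend on $p$ only through the descendants of $l$.

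Consider the subtree $D(l)$ in isolation, with no arrivals, and let $e_i$ be the unit vectors. Its transitions are \emph{transfers} and \emph{exits}, with respective rates
\begin{align*}
b(u+e_{i^-},u+e_i)&=\mu_{i^-}\,a_i(y_i(u)), && i\in D(l)\setminus\{l\},\\
d(u+e_i,u)&=\mu_i\Big(1-\sum_{h\in\ch(i)}a_h(y_h(u))\Big), && i\in D(l),
\end{align*}
where $u\in\N^{D(l)}$. The total rate out of $z$ is $\sum_i\mu_i\ind{z_i>0}$.

\begin{lemma}\label{lm:balance}
For every $z\in\N^{D(l)}$,
\begin{align}
\sum_{z'}w_l(z')\,b(z',z)&=w_l(z)\sum_{i\in D(l)\setminus\{l\}}\mu_i\ind{z_i>0},\label{eq:transfer}\\
\sum_{z'}w_l(z')\,d(z',z)&=w_l(z).\label{eq:exit}
\end{align}
\end{lemma}
\begin{proof}
Set $\phi_l(u)=1$, and $\phi_i(u)=\phi_{i^-}(u)\,a_i(y_i(u))$ for the descendants $i$ of $l$. By \eqref{eq:weights},
\begin{equation}\label{eq:add}
\mu_i\,w_l(u+e_i)=w_l(u)\,\phi_i(u).
\end{equation}
If $z=u+e_i$ with $i\ne l$, the flow into $z$ from $u+e_{i^-}$ is $w_l(u)\phi_{i^-}(u)a_i(y_i(u))=\mu_iw_l(z)$. Summing over $i$ gives \eqref{eq:transfer}. The left side of \eqref{eq:exit} equals
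$$w_l(z)\sum_{i\in D(l)}\Big(\phi_i(z)-\sum_{h\in\ch(i)}\phi_h(z)\Big),$$
and the sum telescopes to $\phi_l(z)=1$.
\end{proof}

\begin{lemma}\label{lm:stationary}
If the network is ergodic under $p$, its stationary distribution is $\pi(x)\propto A_1(|x|)\,w_1(x)$. A customer who finds $k$ customers on arrival finds them distributed as $\nu_{1,k}$.
\end{lemma}
\begin{proof}
Let $m(x)=A_1(|x|)w_1(x)$. The flow of $m$ into $x$ due to arrivals is $m(x)\mu_1\ind{x_1>0}$. By Lemma \ref{lm:balance}, transfers bring $m(x)\sum_{i\neq1}\mu_i\ind{x_i>0}$ and exits bring $m(x)a_1(|x|)$. The sum is the flow out of $x$, so $m$ is invariant.

The support of $m$ is therefore closed, and it contains the empty state. If $m(x)>0$ and $x_i>0$, the computation above shows that $x$ receives a positive flow from $x-e_i+e_{i^-}$, or from $x-e_1$ when $i=1$. Iterating, we see that $x$ can be reached from the empty state. So $m$ is an invariant measure of the irreducible chain started empty, and is proportional to $\pi$. The last claim holds because Poisson arrivals see time averages.
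\end{proof}

\section{The beliefs of a waiting customer}\label{sc:beliefs}
We follow a tagged customer who never leaves. Any strategy of hers is obtained by stopping this process. Let $q_l(j)=\Pr_{l,j}(Z_l=0)$. Since $w_l(z+e_l)=w_l(z)/\mu_l$, we have $q_l(0)=1$ and, for $j\geq1$,
\begin{equation}\label{eq:shift}
1-q_l(j)=\frac{H_l(j-1)}{\mu_lH_l(j)},\qquad
\Pr_{l,j}(Z-e_l\in\cdot\mid Z_l\ge1)=\nu_{l,j-1}.
\end{equation}

\begin{theorem}\label{thm:filter}
Suppose that the other customers use an ergodic gate strategy, and that the tagged customer arrives in steady state. Given all her observations up to any time at which her view is $(l,j)$, the customers ahead of her are distributed as $\nu_{l,j}$. Her view is a Markov chain. It stays at $(l,j)$ for an exponential time of rate $\mu_l$, and then one of the following happens.
\begin{enumerate}
\item[(a)] With probability $1-q_l(j)$ it moves to $(l,j-1)$.
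\item[(b)] With probability $q_l(j)$ she completes service. If she is directed to $i\in\ch(l)$, her new position has the law of $Y_i$ under $\Pr_{l,j}(\cdot\mid Z_l=0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on the number of changes of the view. Assume that the view has just become $(l,j)$ and that, given her observations, the configuration $z$ of the customers ahead has law $\nu_{l,j}$. On arrival this holds by Lemma \ref{lm:stationary}.

While she is at $l$, the descendants of $l$ contain only customers who are ahead of her. Hence $z$ evolves as the isolated subtree of Section \ref{sc:stationary}. Her own service ends at rate $\mu_l\ind{z_l=0}$. Her view changes exactly when there is an exit or her service ends. Let $G$ be the generator of $z$ killed at this change. Its off-diagonal entries are the transfer rates. Server $l$ is always busy, either with her or with somebody ahead, so the diagonal entries are
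$$G(z,z)=-\mu_l-\sum_{i\in D(l)\setminus\{l\}}\mu_i\ind{z_i>0}.$$
By \eqref{eq:transfer}, $\nu_{l,j}G=-\mu_l\nu_{l,j}$, and therefore
\begin{equation}\label{eq:eigen}
\nu_{l,j}\,e^{tG}=e^{-\mu_lt}\,\nu_{l,j}.
\end{equation}
Thus the holding time is exponential of rate $\mu_l$, and her belief does not move while it lasts.

By \eqref{eq:exit} and \eqref{eq:eigen}, the change is an exit at time $t$ leading to a given $z$, with $|z|=j-1$, with density $e^{-\mu_lt}w_l(z)/H_l(j)$. By \eqref{eq:shift} this equals
$$\mu_le^{-\mu_lt}\,(1-q_l(j))\,\nu_{l,j-1}(z).$$
This gives (a), and shows that the new belief is $\nu_{l,j-1}$ for every $t$.

The change is her own completion at time $t$, with configuration $z$, with density $\mu_le^{-\mu_lt}\ind{z_l=0}\nu_{l,j}(z)$. This gives (b). When $z_l=0$ we have
$$w_l(z)=\prod_{i\in\ch(l)}A_i(y_i(z))\,w_i(z|_{D(i)}).$$
So if she is directed to $i$ and reads the position $s$, the configuration in $D(i)$ has law $\nu_{i,s}$, again for every $t$. This completes the induction. The law of the next change depends on her past only through $(l,j)$, which is the Markov property.
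\end{proof}

The position drops because of departures anywhere in $D(l)$. Nevertheless, the tagged customer may compute as if the downstream queues were frozen and every drop were a service at her own node.

\begin{corollary}\label{cor:frozen}
Start from the view $(l,j)$. The number of drops of her position before she completes service at $l$, and the counts $(y_i)_{i\in\ch(l)}$ at that completion, have the joint law of $(Z_l,(Y_i)_{i\in\ch(l)})$ under $\Pr_{l,j}$. Her expected remaining time at $l$ is $(1+\E_{l,j}Z_l)/\mu_l$.
\end{corollary}
\begin{proof}
Use induction on $j$. Case (b) of Theorem \ref{thm:filter} matches the event $Z_l=0$, and by \eqref{eq:shift} case (a) matches the event $Z_l\ge1$. Each holding time has mean $1/\mu_l$.
\end{proof}

\section{Threshold equilibrium strategy}\label{sc:equilibrium}
We define the thresholds from the leaves to the root. Suppose that $K_i$ and $U_i$ are known for the descendants $i$ of $l$. Form $\nu_{l,j}$ with $p_i(s)=\ind{s<K_i}$, put $V_i=\max\{U_i,0\}$, and set
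\begin{align}
U_l(j)&=R_l-\frac{C_l}{\mu_l}\,(1+\E_{l,j}Z_l)+\sum_{i\in\ch(l)}r_i\,\E_{l,j}V_i(Y_i),\label{eq:U}\\
K_l&=\min\{j\in\N:\,U_l(j)<0\}.\label{eq:K}
\end{align}
At a leaf this is Naor's threshold. Let also
$$F_l(j)=R_l+\sum_{i\in\ch(l)}r_i\,\E_{l,j}[V_i(Y_i)\mid Z_l=0].$$
Conditioning on whether $Z_l=0$ and using \eqref{eq:shift}, we get
\begin{equation}\label{eq:step}
U_l(j)=-\frac{C_l}{\mu_l}+(1-q_l(j))\,U_l(j-1)+q_l(j)\,F_l(j),
\end{equation}
where a term with a zero coefficient is omitted.

Call a nonnegative sequence $g$ on $\N$ \emph{log-concave} if its support is an interval containing $0$ and $g(s)^2\ge g(s-1)g(s+1)$ for $s\geq 1$. This property is preserved by truncation, by multiplication with a geometric sequence and, as is well known, by convolution. We need the following case of a theorem of Efron \cite{efron}.

\begin{lemma}\label{lm:efron}
Let $g_0,\dots,g_m$ be log-concave, and let $(X_0,\dots,X_m)$ have law proportional to $\prod_ig_i(x_i)$ on $\{\sum_i x_i=j\}$. Each $X_i$ is stochastically nondecreasing in $j$, over the values of $j$ for which this law exists.
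\end{lemma}
\begin{proof}
The law of $X_i$ is proportional to $g_i(s)g(j-s)$, where $g$ is the convolution of the other sequences, extended by zero to negative arguments. Log-concavity gives $g(j+1-s)g(j-s')\le g(j+1-s')g(j-s)$ for $s<s'$. Hence the laws increase in the likelihood ratio order.
\end{proof}

\begin{lemma}\label{lm:monotone}
For every node $l$, the sequence $H_l$ is log-concave and $U_l$ decreases strictly to $-\infty$, so that $K_l$ is finite. Moreover $q_l(j)F_l(j)<C_l/\mu_l$ for all $j\ge K_l$.
\end{lemma}
\begin{proof}
Assume the statement for the children of $l$. The sequences
$$g_0(s)=\mu_l^{-s},\qquad g_i(s)=r_i^s\,\ind{s\le K_i}\,H_i(s),\quad i\in\ch(l),$$
are log-concave, and $H_l$ is their convolution. Under $\Pr_{l,j}$ the vector $(Z_l,(Y_i)_{i\in\ch(l)})$ has the law in Lemma \ref{lm:efron}, so each component increases stochastically with $j$. The mean of $Z_l$ increases strictly, since the largest point of its support is $j$. It tends to infinity, since $Z_l\ge j-\sum_{i\in\ch(l)}K_i$. As each $V_i$ is nonincreasing, the claims on $U_l$ follow from \eqref{eq:U}.

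At $j=K_l$ the left side of \eqref{eq:step} is negative and the middle term on the right is nonnegative or absent. Hence $q_l(K_l)F_l(K_l)<C_l/\mu_l$. The function $q_l$ is nonincreasing, because $Z_l$ increases stochastically. So is $F_l$ on the set where $q_l>0$, by Lemma \ref{lm:efron} applied without $g_0$. Thus for $j>K_l$ the product $q_l(j)F_l(j)$ is either nonpositive or at most $q_l(K_l)F_l(K_l)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K$ be the threshold strategy given by \eqref{eq:U}--\eqref{eq:K}, which does not depend on $\lambda$.
\begin{enumerate}
\item[(i)] The strategy $K$ is an equilibrium. When the others use it, the rule ``leave if and only if the view $(l,j)$ has $j\ge K_l$'' is optimal after every history of the tagged customer.
\item[(ii)] Suppose that the others use any ergodic gate strategy that agrees with $K$ at the descendants of $l$. The same rule is optimal for a customer who has reached the gate of $l$.
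\item[(iii)] Suppose that $U_l(j)\ne0$ for all $l$ and $j$. If an equilibrium is a gate strategy or a pure Markov strategy, then it agrees with $K$ in every situation that occurs with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii). From the gate of $l$ onwards, the view is the Markov chain of Theorem \ref{thm:filter} built from $K$. Let $\Pi_t$ be the profit accumulated in the first $t$ units of time. Let $v_t=V_i(j)$ if the view at time $t$ is $(i,j)$, and $v_t=0$ once the visit has ended. At the view $(i,j)$ the process $\Pi_t+v_t$ has drift
$$\Delta_i(j)=-C_i+\mu_i\big[(1-q_i(j))V_i(j-1)+q_i(j)F_i(j)-V_i(j)\big].$$
By \eqref{eq:step}, $\Delta_i(j)=0$ for $j<K_i$, and $\Delta_i(K_i)=\mu_iU_i(K_i)<0$. For $j>K_i$ we have $\Delta_i(j)=-C_i+\mu_iq_i(j)F_i(j)<0$ by Lemma \ref{lm:monotone}.

From a given view the chain makes a bounded number of jumps before the visit ends. Hence Dynkin's formula applies to every randomized stopping time $\tau$ not exceeding the length of the visit. Writing $\Delta(t)$ for the drift at time $t$, it gives
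\begin{equation}\label{eq:dynkin}
\E\,\Pi_\tau=v_0+\E\int_0^\tau\Delta(t)\,dt-\E\,v_\tau\le v_0.
\end{equation}
Equality holds if and only if, almost surely, $v_\tau=0$ and no time is spent at views $(i,j)$ with $j\ge K_i$. The stated rule has both properties. The argument applies from any view, so (ii) is proved.

Under $K$ the network has finitely many states and is ergodic. The position cannot increase inside a node, so a customer who follows the rule from her arrival leaves only at gates, and thus uses $K$. Therefore (i) follows from (ii) with $l=1$.

For (iii), by Remark \ref{rm:markov} it suffices to consider a gate strategy $p$ that is an equilibrium. Call $(l,j)$ \emph{live} if, under $p$, a customer reaches the gate of $l$ in position $j$ with positive probability. By Lemma \ref{lm:stationary} this happens if and only if
\begin{equation}\label{eq:live}
A_l(j)>0\quad\text{and}\quad A_i(j+1)>0\ \text{ for every ancestor $i$ of $l$},
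\end{equation}
where $A$ is computed from $p$. For sufficiency, consider the state $je_l+e_{l^-}$, or $je_1$ if $l=1$. We prove that $p_l(j)=\ind{j<K_l}$ for live pairs, by induction from the leaves.

Let $(l,j)$ be live. We claim that $w_l(z)$ is the same under $p$ and under $K$ whenever $|z|\le j$. This is true for $z=0$. Suppose that it is true for some $u$ with $|u|<j$. By \eqref{eq:add} it is enough to show that, if $w_l(u)>0$, each $\phi_i(u)$ is the same under both strategies. We move down from $\phi_l(u)=1$. If $\phi_{i^-}(u)=0$ there is nothing to prove. Otherwise $(i,y_i(u))$ is live. Indeed $A_i(y_i(u))>0$, every node $h$ strictly between $l$ and $i$ has $A_h(y_h(u)+1)>0$ and $y_h(u)\ge y_i(u)$, and the remaining ancestors are covered by \eqref{eq:live} because $y_i(u)+1\le j$. By the induction hypothesis the factor $a_i(y_i(u))$ is then the same under both strategies, and the claim follows.

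These weights determine the law of the view chain started at $(l,j)$. In fact, if the chain can visit $(i,s)$, then $s\le j$ and $\nu_{i,s}$ is $\nu_{l,s}$ conditioned on the event $Y_i=s$, which has positive probability. So \eqref{eq:dynkin} holds from $(l,j)$ also when the others use $p$. Since $p$ is a best response and $(l,j)$ is live, $p$ must attain equality there. If $j\ge K_l$ this excludes joining. If $j<K_l$, then $V_l(j)>0$ because there are no ties, and this excludes leaving.
\end{proof}

For a line the recursion needs only \eqref{eq:step} and the relations, valid for $l<n$ with $H_l(-1)=0$,
$$H_l(j)=\frac{H_l(j-1)}{\mu_l}+\ind{j\le K_{l+1}}H_{l+1}(j),\quad
q_l(j)=1-\frac{H_l(j-1)}{\mu_lH_l(j)},\quad F_l(j)=R_l+V_{l+1}(j).$$
As an example, take two nodes with $\mu_1=\mu_2=1$, $C_1=1$, $C_2=10$ and final reward $25$. A customer in the model of \cite{dauria:kanta} expects $25-11(1+k/2)$, so the threshold there is $3$. With abandonment $K_2=2$ and $U_1(k)=20/3-k$ for $k\ge2$, so $K_1=7$.

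\begin{remark}
The strategy $K$ uses only the readings at the gates. It therefore remains an equilibrium if the position is displayed only there.
\end{remark}

\begin{remark}
With full information, a model studied in \cite{snitkovsky}, customers may leave from inside a node. Take two nodes with $\mu_1=9$, $\mu_2=1$, $C_1=0.135$, $C_2=1$ and final reward $3$, and let indifferent customers stay. Node $2$ is then joined when it holds at most two customers. Consider a customer at node $1$ with $a$ customers in front of her there and $b$ at node $2$. Let $u(a,b)$ be the value of waiting for the next transition and then acting optimally. First step analysis gives
$$u(0,b)=1.985,\ 1.085,\ 0.095,\ -0.004\quad (b=0,1,2,3),$$
and $u(1,b)=1.07,\ 0.179,\ 0.0044$ for $b=0,1,2$. So she joins at $(1,2)$. With probability $0.9$ the next state is $(0,3)$, and she leaves. The same happens for rewards slightly above $3$, where the tie disappears.
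\end{remark}

\section{Lines in which nobody abandons}\label{sc:line}
Consider a line with final reward $R$, and put $\rho_i=1/\mu_i$. A superscript $0$ refers to the weights \eqref{eq:weights} with $p_i\equiv1$ at the descendants, so that $H^0_l(j)$ is the coefficient of $t^j$ in $\prod_{i\ge l}(1-\rho_it)^{-1}$. By repeated use of Corollary \ref{cor:frozen}, when nobody abandons the expected remaining cost at the view $(l,j)$ is
$$B_l(j)=\sum_{i=l}^nC_i\rho_i\,(1+\E^0_{l,j}Z_i).$$
It is nondecreasing in $j$ by Lemma \ref{lm:efron}, and unbounded. Let $K_l^0=\min\{j:B_l(j)>R\}$. Then $K_1^0$ is the equilibrium threshold of the join-or-balk model of \cite{dauria:kanta,kim:kim}.

Completing a service may be bad news, since it reveals that all the customers ahead are at later nodes. The next lemma gives a condition that excludes this.

\begin{lemma}\label{lm:news}
Suppose that
\begin{equation}\label{eq:cond}
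C_l\ge C_i\,\min\{1,\mu_l/\mu_i\}\qquad\text{for all } l<i.
\end{equation}
Then $B_l(j)\ge B_{l+1}(j)$ for all $l<n$ and all $j$.
\end{lemma}
\begin{proof}
For $i>l$ let $\delta_i=\E^0_{l+1,j}Z_i-\E^0_{l,j}Z_i$, so that $\sum_{i>l}\delta_i=\E^0_{l,j}Z_l$. Given $Z_l$, the other coordinates have law $\nu^0_{l+1,j-Z_l}$. Hence $\delta_i\ge0$ by Lemma \ref{lm:efron}. Condition \eqref{eq:cond} reads $C_i\rho_i\le C_l\max\{\rho_i,\rho_l\}$. With $I=\{i>l:\rho_i>\rho_l\}$ we obtain
$$B_l(j)-B_{l+1}(j)=C_l\rho_l\Big(1+\sum_{i>l}\delta_i\Big)-\sum_{i>l}C_i\rho_i\delta_i
\ge C_l\rho_l\Big(1-\sum_{i\in I}\Big(\frac{\rho_i}{\rho_l}-1\Big)\delta_i\Big).$$
It remains to show that the last sum is at most $1$. We may assume that $I$ is not empty.

For $i\in I$ let $\alpha_i=1-\rho_l/\rho_i\in(0,1)$. For small $t\geq0$,
$$\frac{\rho_i/\rho_l}{1-\rho_it}=\sum_{m\ge0}\frac{\alpha_i^m}{(1-\rho_lt)^{m+1}}.$$
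Let $\beta_m$ be the coefficient of $s^m$ in $\prod_{i\in I}(1-\alpha_is)^{-1}$, with $\beta_{-1}=0$. Let $\gamma_m$ be the coefficient of $t^j$ in $(1-\rho_lt)^{-m-|I|}\prod_{i>l,\,i\notin I}(1-\rho_it)^{-1}$, which is positive and grows at most polynomially in $m$. Comparing coefficients,
$$H^0_{l+1}(j)\prod_{i\in I}\frac{\rho_i}{\rho_l}=\sum_{m\geq0}\beta_m\gamma_m,\qquad
H^0_l(j)\prod_{i\in I}\frac{\rho_i}{\rho_l}=\sum_{m\geq0}\beta_{m-1}\gamma_m.$$
To the logarithms of both identities apply the operator
$$\sum_{i\in I}\alpha_i\frac{\partial}{\partial\alpha_i}=\sum_{i\in I}\Big(\frac{\rho_i}{\rho_l}-1\Big)\rho_i\frac{\partial}{\partial\rho_i}.$$
On the left, $\rho_i\,\partial/\partial\rho_i$ turns $\log H^0$ into the mean of $Z_i$. On the right, $\beta_m$ is homogeneous of degree $m$ in the $\alpha_i$, and $\gamma_m$ does not depend on them. Subtracting the results gives
$$\sum_{i\in I}\Big(\frac{\rho_i}{\rho_l}-1\Big)\delta_i
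=1+\frac{\sum_m m\,\beta_m\gamma_m}{\sum_m\beta_m\gamma_m}-\frac{\sum_m m\,\beta_{m-1}\gamma_m}{\sum_m\beta_{m-1}\gamma_m}.$$
The sequence $\beta$ is a convolution of geometric sequences, so $\beta_{m-1}/\beta_m$ is nondecreasing. The second fraction is thus the mean of a law that dominates the first in the likelihood ratio order, and the right side is at most $1$.
\end{proof}

\begin{theorem}\label{thm:line}
In a line with final reward that satisfies \eqref{eq:cond}, we have $K_l=K_l^0$ for all $l$ and every $R$, and under $K$ nobody who joins leaves before the end. If $n=2$ and \eqref{eq:cond} fails, there is an interval of rewards for which customers do abandon under $K$, and joining below $K_1^0$ and then staying is not an equilibrium.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:news}, $K_1^0\le\dots\le K_n^0$. We show by backward induction that $K_l=K_l^0$ and that $U_l(j)=R-B_l(j)$ for $j<K_l^0$. This is clear for $l=n$.

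Let $l<n$ and $j\le K_l^0$. No downstream threshold is below $j$, so $\nu_{l,j}=\nu^0_{l,j}$. Also $V_{l+1}=\max\{R-B_{l+1},0\}$. The quantity $R-B_{l+1}(Y_{l+1})$ can be negative only if $Y_{l+1}=j=K^0_{l+1}$. Therefore \eqref{eq:U} gives
$$U_l(j)=R-B_l(j)+q_l(j)\max\{B_{l+1}(j)-R,0\}.$$
For $j<K_l^0$ the last term vanishes. For $j=K_l^0\ge1$, Lemma \ref{lm:news} gives $U_l(j)\le(1-q_l(j))(R-B_l(j))<0$. For $j=K_l^0=0$ we have $U_l(0)=\max\{R-B_l(0),-C_l\rho_l\}<0$. This completes the induction. A customer who joins has position below $K_1\le K_l$ at every gate, so she stays.

Now let $n=2$ and $m_k=\E^0_{1,k}Z_1$. Then
$$B_1(k)-B_2(k)=C_1\rho_1(1+m_k)-C_2\rho_2\,m_k.$$
The law of $Z_1$ is proportional to $(\mu_2/\mu_1)^s$ on $\{0,\dots,k\}$, so $m_k/(1+m_k)\to\min\{1,\mu_2/\mu_1\}$. If \eqref{eq:cond} fails, it follows that $B_1(k)<B_2(k)$ for some $k\geq1$. Take
$$\max\{B_1(k),B_2(k-1)\}<R<B_2(k).$$
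Then $K_2=k$ and $U_1(k)\ge R-B_1(k)>0$, so both $K_1$ and $K_1^0$ exceed $k$. Under either strategy some customers reach the second gate in position $k$, where leaving is strictly better than staying.
\end{proof}

\section{Socially optimal thresholds}\label{sc:social}
We return to a general tree. The welfare rate of an ergodic gate strategy is
$$W(p)=\sum_x\pi(x)f(x),\qquad f(x)=\sum_l\big(R_l\mu_l\ind{x_l>0}-C_lx_l\big).$$
For a single queue, Naor \cite{naor} showed that a flat toll induces the socially optimal threshold, and that this threshold is at most the equilibrium one. The first fact extends to our networks and the second does not.

\begin{theorem}\label{thm:social}
The maximum of $W$ over ergodic gate strategies is attained by a threshold strategy $K^*$. It is the equilibrium of Theorem \ref{thm:main} once a suitable flat toll, possibly negative, is charged for a completed service at each node. There are two-node lines in which $K_1\le4$ while every optimal $K_1^*$ exceeds any prescribed number.
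\end{theorem}
\begin{proof}
Choose $N$ such that $f(x)<0$ for $|x|>N$. Admitting nobody gives $W=0$, so consider $p$ with $W(p)\ge0$. By Lemma \ref{lm:stationary}, setting $p_1(N)=0$ conditions $\pi$ on $|x|\le N$, which does not decrease $W$. We may then set $p_l(N)=0$ for all $l$ without changing $\pi$. Take independent random thresholds $L_l\le N$ with $\Pr(L_l\ge y)=\prod_{s<y}p_l(s)$. The weight $A_1(|x|)w_1(x)$ under $p$ is the mean of the same weight under $L$. Hence $W(p)$ is a weighted average of the finitely many values $W(L)$, and one of these threshold strategies is optimal.

A toll at $l$ shifts $U_l$ by a constant and does not affect the descendants of $l$. Since $U_l$ is strictly decreasing, tolls chosen from the leaves to the root produce any given thresholds.

For the last claim let $0<\varepsilon\le1/20$ and take
$$\lambda=\mu_2=C_2=1,\qquad \mu_1=1/\varepsilon,\qquad C_1=\varepsilon,\qquad R=2+\varepsilon.$$
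Then $K_2=2$, $V_2(0)=1+\varepsilon$ and $V_2(1)=\varepsilon$. Under $\Pr_{1,4}$ we have $Z_1\ge2$, and $Y_2$ equals $0$ and $1$ with probabilities at most $\varepsilon^2$ and $\varepsilon$. So $U_1(4)\le\varepsilon^2(2+\varepsilon)-3\varepsilon^2<0$, and $K_1\le4$.

Under thresholds $(L_1,L_2)$, where we may assume $L_2\le L_1$, each feasible state $x$ has weight $\varepsilon^{x_1}$. If $L_2=0$ then $W\le0$. If $L_2\ge2$, each feasible value of $x_2$ has total weight between $1$ and $1/(1-\varepsilon)$, so $W\le(1+2\varepsilon)/(3(1-\varepsilon))<1/2$. Since $W(1,1)=(1+\varepsilon-\varepsilon^2)/(2+\varepsilon)>1/2$, an optimal pair has $L_2=1$. Now $W(L_1,1)\le(1+\varepsilon)/2$. Raising $L_1$ by one adds the states $(L_1+1,0)$ and $(L_1,1)$, over which the weighted mean of $f$ is at least $1-\varepsilon(L_1+1)$. This strictly increases $W$ unless $L_1\ge(1-3\varepsilon)/(2\varepsilon)$, and this bound tends to infinity as $\varepsilon\to0$.
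\end{proof}

\section{Conclusions}
The threshold structure found in \cite{dauria:kanta} does not rely on customers being committed. In any tree of exponential single-server queues where they follow the number of customers ahead, there is an equilibrium with one threshold per node, and the tagged customer cannot improve on it by any use of her past observations. We have proved uniqueness only among gate strategies and pure Markov strategies, in the absence of ties. We do not know whether there are other equilibria, in which customers leave from inside a node at random or according to their past. Such behaviour in general destroys the product form, so a different method would be needed.

\begin{thebibliography}{99}

\bibitem{boxma:kelly:konheim}
Boxma, O.~J., Kelly, F.~P. and Konheim, A.~G. (1984).
The product form for sojourn time distributions in cyclic exponential queues.
{\em Journal of the ACM}, 31:128--133.

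\bibitem{burnetas}
Burnetas, A. (2013).
Customer equilibrium and optimal strategies in Markovian queues in series.
{\em Annals of Operations Research}, 208:515--529.

\bibitem{cesaro}
Cesaro, A. (2023).
{\em Equilibrium strategies for overtaking free queueing networks under partial information}.
Master's thesis, Universit\`a degli Studi di Padova.

\bibitem{che:tercieux}
Che, Y.-K. and Tercieux, O.
Optimal queue design. Preprint.

\bibitem{dauria:kanta}
D'Auria, B. and Kanta, S. (2015).
Pure threshold strategies for a two-node tandem network under partial information.
{\em Operations Research Letters}, 43:467--470.

\bibitem{efron}
Efron, B. (1965).
Increasing properties of P\'olya frequency functions.
{\em Annals of Mathematical Statistics}, 36:272--279.

\bibitem{hassin:haviv}
Hassin, R. and Haviv, M. (2003).
{\em To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}.
Kluwer, Boston.

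\bibitem{kim:kim}
Kim, B. and Kim, J. (2016).
Equilibrium strategies for a tandem network under partial information.
{\em Operations Research Letters}, 44:532--534.

\bibitem{mandelbaum:shimkin}
Mandelbaum, A. and Shimkin, N. (2000).
A model for rational abandonments from invisible queues.
{\em Queueing Systems}, 36:141--173.

\bibitem{naor}
Naor, P. (1969).
The regulation of queue size by levying tolls.
{\em Econometrica}, 37:15--24.

\bibitem{rogers:pitman}
Rogers, L.~C.~G. and Pitman, J.~W. (1981).
Markov functions.
{\em Annals of Probability}, 9:573--582.

\bibitem{snitkovsky}
Snitkovsky, R., Roet-Green, R. and Ji, J.
Foresee the next line: customer strategies and information disclosure in tandem queues.
{\em Operations Research}, doi:10.1287/opre.2023.0320.

\bibitem{vandijk}
van Dijk, N.~M. (1988).
On Jackson's product form with `jump-over' blocking.
{\em Operations Research Letters}, 7:233--235.

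\bibitem{walrand:varaiya}
Walrand, J. and Varaiya, P. (1980).
Sojourn times and the overtaking condition in Jacksonian networks.
{\em Advances in Applied Probability}, 12:1000--1018.

\end{thebibliography}
\end{document}
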